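# Additively Tight Hypergraph Bounds for Parallel Sparse Matrix-Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballard, Druinsky, Knight, and Schwartz showed that a min-max hypergraph cut $Q^*$ determines the critical-path communication cost of load-balanced sparse matrix-matrix multiplication on $p$ processors within a factor $O(\log p)$. Known routing methods improve their upper bound to $O(Q^*+\log p)$. We study the leading constant, for algorithms that perform every nontrivial multiplication, on a fully connected one-port half-duplex machine with forwarding and unbounded working memory.

We define a partitioning objective whose optimum $L^*$ is a lower bound on the cost, and we attain it with additive error $2\log_2p+O(m+(L^*)^{2/3})$, where $m$ is the average number of nonzeros per processor. This holds for every nonzero structure and all feasible balance constraints. It determines the optimal cost within a factor $1+o(1)$ whenever $m+\log p=o(L^*)$.

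With no condition on $m$, we show that the cost is at most $(3+o(1))Q^*+O(\log p)$, and at most $(2+o(1))Q^*+O(\log p)$ when memory balance is unconstrained. The constant 2 is best possible. The constant 3 is best possible when the partition is prescribed.

## 1. Introduction

The running time of parallel sparse matrix-matrix multiplication (SpGEMM) is often dominated by communication, and the amount of communication depends on where the nonzeros lie. Ballard et al. [2016] captured this dependence with a hypergraph whose partitions assign multiplications and matrix entries to processors. Their parallel theorem states that the optimal critical-path cost $T^*$ of a load-balanced algorithm satisfies
$$Q^*\le T^*\le O(Q^*\log p).$$
Here $Q^*$ is the minimum, over balanced partitions, of the largest number of cut nets meeting one part. Routing methods developed elsewhere reduce the upper bound to $O(Q^*+\log p)$; we review them in Sec. 2.

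The goal of this paper is to remove the remaining constant factor where possible, and otherwise to find its worst-case value. We use the machine defined in Sec. 3. In one round a processor sends or receives at most one word, any processor may forward words, and working memory is unbounded. The nonzero structures are known in advance, and algorithms perform every nontrivial multiplication.

In Sec. 4 we define the *load* of a partition as the larger of its maximum cut and twice its connectivity volume per processor. Our main result, Theorem 4.5, says that the minimum load $L^*$ satisfies
$$L^*\le T^*\le L^*+2\log_2p+O\big(m+(L^*)^{2/3}\big),$$
where $m$ is the total number of input and output nonzeros divided by $p$. Neither balance constraint is relaxed. Thus $T^*=(1+o(1))L^*$ whenever $m+\log p=o(L^*)$. To reach the coefficient 1, the algorithm moves forwarding work to lightly loaded processors, and it overlaps the broadcast of inputs with the reduction of outputs.

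When $m$ is comparable to $L^*$ or larger, this result does not determine the leading term. In Sec. 5 we prove two bounds whose errors do not involve $m$. The first, $T^*\le(3+o(1))Q^*+O(\log p)$, always holds. The second replaces 3 by 2 when memory balance is unconstrained, or when each processor may own $\lceil\min(m,Q^*/2)\rceil$ extra nonzeros.

In Sec. 6 we show that 2 is optimal even after minimizing over partitions, and that 3 is optimal for a prescribed partition. We also show that the choice of objective matters: for dense matrices with some slack in the balance constraints, every partition that minimizes the maximum cut is slower than the optimum by a constant factor. Sec. 7 lists what remains open.

## 2. Related Work

Irony, Toledo, and Tiskin [2004] proved parallel lower bounds for dense multiplication using the inequality of Loomis and Whitney [1949]. Ballard et al. [2012] gave memory-independent bounds, and Al Daas et al. [2022] found their tight constants for dense matrices on a machine with bidirectional links. Dinh et al. [2026] derived computable SpGEMM lower bounds from sparsity statistics. Our starting point is the structure-dependent bound of Ballard et al. [2016, Sec. 4.1]. The connectivity volume that we combine with it is the standard objective of hypergraph partitioners [Çatalyürek and Aykanat 1999].

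The closest upper bound for SpGEMM is due to Gupta et al. [2024, Sec. 3.3]. Their routing scheme, stated for a different assignment of multiplications, executes any partition with maximum cut $Q$ in $O(Q+\log p)$ rounds. We reproduce it as Lemma 4.2 and claim no novelty for the removal of the multiplicative logarithm. In our algorithms this scheme contributes only to the error terms.

Broadcasting the inputs is an instance of data migration with cloning. For the half-duplex model, Khuller, Kim, and Wan [2004] gave a $9.5$-approximation, and Khuller, Kim, and Malekian [2012] improved the ratio to $6.5+o(1)$. Special cases are treated by Khuller, Kim, and Wan [2006]. From this line of work we take the idea of informing a few representatives of each destination set and finishing with an edge coloring. These results concern one communication phase, and Sec. 4.3 shows that no schedule with two separate phases can give our bound for all partitions.

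Sanders and Solis-Oba [2001] showed that, with forwarding, the optimal worst-case constant for point-to-point exchanges in the half-duplex model is $6/5$. Haeupler, Hershkowitz, and Wajc [2020] scheduled simultaneous multicasts along prescribed trees in general networks; here the trees are ours to choose. Our relays resemble the memory modules in simulations of shared memory [Valiant 1990]. We select them by the rounding method of Beck and Fiala [1981] and Karp et al. [1987].

## 3. Hypergraph and Machine Models

### 3.1 Notation and Assumptions

We write $[p]=\{1,\dots,p\}$ and assume $p\ge2$. The symbol $\log$ denotes the base-2 logarithm, and all constants hidden by $O(\cdot)$ are absolute.

The task is to compute $\mathbf C=\mathbf A\mathbf B$, where addition is associative and commutative with identity $0$. A multiplication $a_{ik}b_{kj}$ is *nontrivial* if both factors are nonzero. As in Ballard et al. [2016], algorithms evaluate and sum all nontrivial multiplications, cancellation is ignored, and every nonzero takes part in some nontrivial multiplication. Schedules may depend on the nonzero structures.

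Communication proceeds in *rounds*. In a round, disjoint pairs of processors each perform one *transfer*, which moves one word from one member of the pair to the other. A word is an entry of $\mathbf A$ or $\mathbf B$, or a partial sum of an entry of $\mathbf C$. Any processor may keep, forward, and add words. Local computation is free and working memory is unbounded.

The *cost* of an algorithm is its number of rounds. This counts words along the critical path when both sending and receiving occupy a processor. It is the convention under which the lower bound of Ballard et al., which counts sends and receives together, holds as stated.

### 3.2 Partitions and Their Costs

**Definition 3.1** (Ballard et al. [2016]). The SpGEMM hypergraph has vertex set $\mathcal V=\mathcal V^{\mathrm m}\cup\mathcal V^{\mathrm{nz}}$. There is one vertex in $\mathcal V^{\mathrm m}$ for each nontrivial multiplication, and one in $\mathcal V^{\mathrm{nz}}$ for each nonzero of $\mathbf A$, $\mathbf B$, or $\mathbf C$. Each nonzero also has a *net*, consisting of its own vertex and the multiplications that use it or contribute to it.

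A partition $\pi=\{\mathcal V_1,\dots,\mathcal V_p\}$ of $\mathcal V$ specifies who performs each multiplication, where each input starts, and where each output must end. We write $T(\pi)$ for the least cost of an algorithm with this partition.

The *owner* of a net is the processor holding its nonzero vertex. Its *users* are the processors holding at least one of its multiplication vertices. Nets of $\mathbf A$ and $\mathbf B$ are *input nets*, and nets of $\mathbf C$ are *output nets*.

**Definition 3.2.** Given $\pi$, let $\lambda_n$ be the number of parts meeting net $n$, and call $n$ *cut* if $\lambda_n\ge2$. Let $Q_i$ be the set of cut nets meeting $\mathcal V_i$. The *maximum cut*, *connectivity volume*, and *load* of $\pi$ are
$$Q=\max_i|Q_i|,\qquad \mathrm{vol}=\sum_n(\lambda_n-1),\qquad L=\max\Big(Q,\ \frac{2\,\mathrm{vol}}p\Big).$$
Further, $\lambda=\max_n\lambda_n$, $N$ is the number of cut nets, and $W$ is the largest number of cut nets with the same owner. We write $Q(\pi)$, $L(\pi)$, and so on when the partition needs naming.

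Put $m=|\mathcal V^{\mathrm{nz}}|/p$. We have $2N\le\mathrm{vol}+N=\sum_i|Q_i|\le pQ$, as well as $Q\le N$ and $\mathrm{vol}\le(p-1)N$. Hence
$$Q\le L\le2Q,\qquad L\le2N\le2pW,\qquad N/p\le\min(m,Q/2).\tag{1}$$

**Definition 3.3.** For $\delta,\epsilon\in[0,p-1]$, let $\Pi_{\delta,\epsilon}$ consist of the partitions in which every part has at most $(1+\delta)m$ nonzero vertices and at most $(1+\epsilon)|\mathcal V^{\mathrm m}|/p$ multiplication vertices. When this set is nonempty, $T^*$, $Q^*$, and $L^*$ denote the minima of $T$, $Q$, and $L$ over it.

The choice $\delta=p-1$ leaves memory balance unconstrained. It is the setting of the experiments of Ballard et al.

## 4. Communication Bounds in Terms of the Load

### 4.1 Lower Bound

**Lemma 4.1.** *Every partition satisfies $T(\pi)\ge\max(L,\log\lambda)$.*

*Proof.* Every transfer carries a word belonging to one net. An input must travel from its owner to each user, and each user's contribution to an output must travel to the owner. So the transfers belonging to net $n$ connect all $\lambda_n$ processors that meet it.

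Consequently, processor $i$ takes part in a transfer for each net of $Q_i$, and there are at least $\mathrm{vol}$ transfers in total. A round contains at most one transfer per processor and at most $p/2$ transfers. This gives $T(\pi)\ge L$.

The number of processors holding a given input at most doubles in each round. The same holds, going backward in time, for the number of processors from which a chain of transfers leads to a given owner. This gives $T(\pi)\ge\log\lambda$. ∎

### 4.2 Scheduling Through Relays

We use two classical edge-coloring theorems, both with polynomial-time algorithms. Consider a loopless multigraph with maximum degree $\Delta$ and maximum edge multiplicity $\mu$. Its edges can be partitioned into at most $3\Delta/2$ matchings [Shannon 1949], and also into at most $\Delta+\mu$ matchings [Vizing 1964]. These numbers bound the rounds needed for a collection of transfers whose words are already held by their senders. Transfers from a processor to itself are always omitted.

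A *group* is a set of processors with a distinguished member, its *root*. A family of groups may contain repetitions. To *broadcast* on a family is to deliver, for each group, a word from its root to all its members. To *reduce* is to deliver to each root the sum of one word from each member.

A broadcast schedule yields a reduction schedule of the same length. Indeed, delete every transfer whose receiver already holds the word. The remaining transfers of each word form a tree in which every processor other than the root receives before it sends. Now reverse time and directions, and let each processor send the sum of its own contribution (zero for a nonmember) and the words it has received.

The next lemma is the routing scheme of Gupta et al. [2024], with constants for our machine.

**Lemma 4.2.** *Let $d$ be a positive integer. If each processor belongs to at most $d$ groups and each group has at most $g$ members, then one can broadcast, or reduce, in $\lceil\log g\rceil+6d+2$ rounds.*

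*Proof.* List the pairs (group, member), group by group. Cut the list into at most $p$ consecutive blocks of at most $d$ pairs, and give block $b$ to processor $b$. The pairs of a group $G$ occupy an interval $[f_G,h_G]$ of at most $g$ blocks.

First, each root sends its word to $f_G$. Every processor sends at most $d$ words and receives at most $d$, so Shannon's theorem gives $3d$ rounds.

Second, whenever $h_G>f_G$, processor $f_G$ sends the word to $f_G+1$. At most one group crosses each block boundary, so these transfers are distinct edges of a path and take two rounds. For the same reason the intervals $[f_G+1,h_G]$ are disjoint. Doubling within them takes at most $\lceil\log g\rceil$ rounds.

Third, each processor serves the pairs in its block. This takes $3d$ rounds, as in the first step. ∎

We now describe the schedule that carries the main term. A *request* has a *client* in $[p]$ and a positive integer *epoch*. Requests are partitioned into *bundles*, and each bundle will be assigned a processor called its *relay*. Serving a request means one transfer, in a specified direction, between its client and the relay of its bundle.

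Let $c_{ie}$ be the number of requests with client $i$ and epoch $e$, and put
$$c_e=\max_ic_{ie},\qquad t_e=\sum_ic_{ie}.$$
We also allow designated sets of bundles, called *classes*.

**Lemma 4.3.** *Suppose each bundle has at most $\ell$ requests, where $\ell\ge1$, and lies in at most two classes. Let $(\sigma_1,\dots,\sigma_p)$ be a rational probability vector. Relays with the following properties can be found in polynomial time.*

1. *For each class $Y$, the number of its bundles with relay $v$ differs from $\sigma_v|Y|$ by at most $10\ell$.*
2. *If the words to be sent in epoch $e$ are held by their senders when it begins, then its requests can be served in at most*
$$\max_v\big[(1-2\sigma_v)c_{ve}+\sigma_vt_e\big]+2c_e\max_v\sigma_v+20\ell\tag{2}$$
*rounds. When $\sigma_v=1/p$ for all $v$, this equals*
$$c_e+t_e/p+20\ell.\tag{3}$$

*Proof.* Let $G_e$ be the multigraph with one client–relay edge for each request of epoch $e$, with loops discarded. We track three kinds of *counters*: the degrees in each $G_e$, the edge multiplicities in each $G_e$, and the number of bundles of each class at each relay.

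Let $x_{bv}$ indicate that bundle $b$ has relay $v$. Each counter is a linear form in $x$ with nonnegative coefficients. A request affects at most two degrees and one multiplicity. So the coefficients of any one variable, summed over all counters, total at most $3\ell+2\le5\ell$.

Start from the fractional assignment $x_{bv}=\sigma_v$. The counter of class $Y$ at $v$ is then $\sigma_v|Y|$. The degree of $v$ in $G_e$ is
$$(1-\sigma_v)c_{ve}+\sigma_v(t_e-c_{ve})=(1-2\sigma_v)c_{ve}+\sigma_vt_e.$$
The multiplicity of $\{u,v\}$ is $c_{ue}\sigma_v+c_{ve}\sigma_u\le2c_e\max_v\sigma_v$.

We round $x$ while changing each counter by at most $10\ell$. Let $F$ be the set of variables strictly between 0 and 1, and suppose it is nonempty. Call a counter *heavy* if its coefficients on $F$ sum to more than $10\ell$. There are fewer than $|F|/2$ heavy counters. A bundle with a variable in $F$ has at least two, so at most $|F|/2$ of the equations $\sum_vx_{bv}=1$ involve $F$.

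Freeze the variables outside $F$, keep these equations, and hold the heavy counters at their current values. This imposes fewer than $|F|$ equations on $[0,1]^F$. A vertex of the resulting nonempty polytope therefore has an integral coordinate. Move to such a vertex and repeat until $F$ is empty.

A counter keeps its initial value until it is no longer heavy. Afterward it changes by at most $10\ell$ in total, since each remaining variable changes by at most 1. This proves the first property, and Vizing's theorem gives (2). Since $p\ge2$, in the uniform case (2) equals $(1-2/p)c_e+t_e/p+2c_e/p+20\ell$, which is (3). ∎

### 4.3 Matching Upper Bound

**Lemma 4.4.** *Every partition satisfies*
$$T(\pi)\le L+2\log\lambda+O(W+L^{2/3}).$$
*Given $\pi$, such a schedule can be constructed in deterministic polynomial time.*

*Proof.* If no net is cut, there is nothing to send. Otherwise $L\ge1$, and we put $\ell=\lceil L^{1/3}\rceil$.

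*Requests.* For each cut net, create one request for each user other than the owner, with that user as client. For an input net the request is a *read*, directed from relay to client. For an output net it is a *write*, directed from client to relay. If processor $i$ has $q_i$ requests, then
$$q_i\le L,\qquad\sum_iq_i=\mathrm{vol}\le pL/2.$$

Split the requests of net $n$ into $\lceil(\lambda_n-1)/\ell\rceil$ bundles of size at most $\ell$. There are at most $N+\mathrm{vol}/\ell$ bundles, and they form a single class.

Each processor $i$ with $q_i>0$ fills epochs $1,2,\dots$ with its reads, $\lceil q_i/\ell\rceil$ at a time. Starting with the first epoch in which it has no reads, it does the same with its writes. This uses fewer than $\ell+2$ epochs, hence at most $\ell+1$. Moreover,
$$c_{ie}\le q_i/\ell+1,\qquad t_e\le\mathrm{vol}/\ell+p.$$

*Relays.* Apply Lemma 4.3 with shares proportional to unused capacity:
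$$\sigma_v=\frac{L-q_v}{pL-\mathrm{vol}}.$$
These are nonnegative and sum to 1. The denominator is at least $pL/2$, which is at least $\mathrm{vol}$. Hence
$$\sigma_v\le2/p,\qquad\sigma_v\,\mathrm{vol}\le L-q_v.$$
The bracket in (2) is therefore at most
$$\frac{q_v}\ell+1+\frac{L-q_v}\ell+2=\frac L\ell+3.$$
All epochs together take at most
$$(\ell+1)\Big(\frac L\ell+3+\frac4p\Big(\frac L\ell+1\Big)+20\ell\Big)=L+O\Big(\frac Lp+L^{2/3}\Big)\tag{4}$$
rounds. By (1), $L/p\le2W$.

*Groups.* For each cut net $n$, form the group consisting of its owner, as root, and the relays of its bundles. This group has at most $\lambda_n$ members. A processor owns at most $W$ cut nets, and the number of bundles it relays is at most
$$\frac2p\Big(N+\frac{\mathrm{vol}}\ell\Big)+10\ell\le2W+\frac L\ell+10\ell.$$
So each processor belongs to $O(W+L^{2/3})$ groups.

*Algorithm.*

1. Broadcast on the groups of the input nets, using Lemma 4.2.
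2. Run the epochs in order. After its last read epoch, or at the start if it has none, a processor performs all its multiplications. Each of its writes carries the sum of its products for the corresponding output.
3. Reduce on the groups of the output nets, using Lemma 4.2. A relay contributes the sum of the writes in its bundles for that net. The owner also contributes its own products.

After step 1, each relay holds the words for all reads in its bundles. Every operand of a processor is either owned by it or delivered by one of its reads. Its writes lie in strictly later epochs than its reads, so they are ready when needed. Thus the hypothesis for (2) holds in every epoch. In step 3, each product enters its output exactly once.

Steps 1 and 3 each take $\log\lambda+O(W+L^{2/3})$ rounds. Adding (4) completes the proof. ∎

We can now state the main result.

**Theorem 4.5.** *For every SpGEMM instance, every $p\ge2$, and all $\delta,\epsilon$ with $\Pi_{\delta,\epsilon}\ne\emptyset$,*
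$$L^*\le T^*\le L^*+2\log p+O\big(m+(L^*)^{2/3}\big).$$
*In particular, $T^*=(1+o(1))L^*$ along any sequence of instances with $m+\log p=o(L^*)$.*

*Proof.* The lower bound is Lemma 4.1. For the upper bound, take $\pi\in\Pi_{\delta,\epsilon}$ with $L(\pi)=L^*$. If $L^*=0$ then $T^*=0$, so assume $L^*\ge1$.

Remove the nonzero vertices of all cut nets. Reinsert them one at a time, each into a part that currently has the fewest nonzero vertices. Call the result $\pi'$. Before each insertion the chosen part has fewer than $m$ nonzero vertices. So any part that receives a vertex ends with at most $\lceil m\rceil$ of them.

Some part of $\pi$ had at least $\lceil m\rceil$ nonzero vertices, so $\lceil m\rceil\le(1+\delta)m$. Hence $\pi'\in\Pi_{\delta,\epsilon}$.

Uncut nets remain uncut, and a cut net can gain only its new owner. Therefore
$$W(\pi')\le\lceil m\rceil,\qquad Q(\pi')\le Q(\pi)+\lceil m\rceil,\qquad\mathrm{vol}(\pi')\le\mathrm{vol}(\pi)+pm.$$
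So $L(\pi')\le L^*+2\lceil m\rceil$, and Lemma 4.4 applied to $\pi'$ gives the bound. ∎

We compare Theorem 4.5 with earlier bounds. By (1), its lower bound is never smaller than that of Ballard et al., and Sec. 6.1 shows that it can be larger by a factor approaching 2. Its upper bound has coefficient 1 on the lower bound. Applying Lemma 4.2 directly to the nets gives only a constant multiple.

Overlapping the two phases is necessary for Lemma 4.4. Consider diagonal matrices with $2q$ multiplications, where $q\ge2$. Let processor 1 perform $q$ of them, with their $\mathbf A$-operands owned by $q$ distinct other processors. Let processor 2 perform the rest, with their results owned by $q$ further processors, and keep all other entries local. Then $L=q$, $W=1$, and $\lambda=2$. Yet any schedule that delivers all inputs before it sends a partial sum needs $2q$ rounds.

## 5. Communication Bounds in Terms of the Maximum Cut

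We next prove bounds that remain useful when $m$ or $W$ is large.

### 5.1 Reassigned Nonzeros

If the cut nonzeros may be moved, a relay can serve as owner, and the term $W$ disappears.

**Lemma 5.1.** *Let $\pi$ have maximum cut $Q$ and $N$ cut nets. One can reassign the nonzero vertices of these nets, at most $\lceil N/p\rceil$ to each processor, so that the new partition $\pi'$ satisfies*
$$T(\pi')\le2Q+2\log p+O(Q^{2/3}).$$

*Proof.* Assume $Q\ge1$ and put $\ell=\lceil Q^{1/3}\rceil$. For each net cut by $\pi$, create a read or write request for every user. Each processor has at most $Q$ requests. As in Lemma 4.4, place its reads and then its writes into at most $\ell+1$ epochs, now $\lceil Q/\ell\rceil$ at a time.

A net with $z$ requests is split into $\lceil z/\ell\rceil$ bundles of size at most $\ell$. Let class $Y_1$ contain the first bundle of each net. Let class $Y_2$ contain all bundles of nets with $z>\ell$. Then $|Y_1|=N$. Since $\lceil z/\ell\rceil\le2z/\ell$ for $z>\ell$, we also have $|Y_2|\le2pQ/\ell$.

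Apply Lemma 4.3 with uniform shares. By (3), the epochs take at most
$$(\ell+1)\big(2\lceil Q/\ell\rceil+20\ell\big)=2Q+O(Q^{2/3})$$
rounds.

Tentatively make the relay of each net's first bundle its owner. Each processor then owns $N/p$ of these nets, up to an error of $10\ell$. While some processor owns more than $\lceil N/p\rceil$, move one of them to a processor that owns fewer than $\lceil N/p\rceil$. A processor loses at most $10\ell$ nets or gains at most $10\ell+1$. This defines $\pi'$.

If a net has one bundle and was not moved, its owner is its only relay. For every other net, form the group of its owner and its relays. A processor belongs to such a group only if it relays a bundle of $Y_2$, or if it lost or gained the net. So it belongs to $O(Q/\ell+\ell)=O(Q^{2/3})$ groups.

Run the three steps in the proof of Lemma 4.4, except that all products for these nets, including the owner's, are now passed on through writes. Steps 1 and 3 each take $\log p+O(Q^{2/3})$ rounds. ∎

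### 5.2 Prescribed Partitions

With prescribed owners, one processor may own as many as $Q$ cut nets. Its transfers must then be pipelined with the rest of their phase.

**Lemma 5.2.** *Suppose each processor belongs to at most $Q\ge1$ groups, and the group sizes sum to $S$. Then one can broadcast, or reduce, in*
$$Q+S/p+O\big(Q^{2/3}\log^{1/3}p+\log p\big)$$
*rounds.*

*Proof.* Put $\ell=\lceil Q^{1/3}\rceil$ and $k=\lceil(Q/\log p)^{1/3}\rceil$, so that $k\le\ell$. Assign each group a *batch* in $[k]$, uniformly and independently. For a group in batch $b$, give its root a write request in epoch $b$, and give every other member a read request in epoch $b+1$. Then $\sum_et_e=S$.

Each $c_{ie}$ is a sum of at most $Q$ independent indicators, each with mean at most $1/k$. Put $\theta=1/k$. Since $\exp(\theta)-1\le\theta+\theta^2$, Jensen's inequality gives
$$\exp(\theta\,\mathbb Ec_e)\le\sum_i\mathbb E\exp(\theta c_{ie})\le p\exp\big((\theta+\theta^2)Q/k\big).$$
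Thus $\mathbb Ec_e\le Q/k+Q/k^2+k\ln p$. We may therefore fix the batches so that
$$\sum_{e=1}^{k+1}c_e\le Q+O(Q/k+k^2\log p).$$

Split the requests of a group of size $z$ into $\lceil z/\ell\rceil$ bundles of size at most $\ell$, with the root's request in the first bundle. Let class $Y_b$ contain the bundles of the groups in batch $b$ that have $z>\ell$. Then $\sum_b|Y_b|\le2S/\ell\le2pQ/\ell$. Apply Lemma 4.3 with uniform shares.

In epoch $b$, each word of batch $b$ reaches the relay of its first bundle. Between epochs $b$ and $b+1$, use Lemma 4.2 to broadcast it from there to the relays of its other bundles, if any. Each processor is involved for at most $|Y_b|/p+10\ell$ words. The reads of epoch $b+1$ can then be served.

These intermediate broadcasts take $O(k\log p+Q/\ell+k\ell)$ rounds in total. By (3), the epochs take at most $\sum_ec_e+S/p+O(k\ell)$ rounds. The sum is
$$Q+S/p+O\big(Q/k+k^2\log p+Q/\ell+k\ell\big),$$
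and substituting $k$ and $\ell$ gives the claim. ∎

**Lemma 5.3.** *Every partition satisfies*
$$T(\pi)\le3Q+O\big(Q^{2/3}\log^{1/3}p+\log p\big).$$

*Proof.* Assume $Q\ge1$. For each cut net, form the group of processors meeting it, rooted at the owner. Using Lemma 5.2, broadcast on the input groups, perform all multiplications, and reduce on the output groups. The two values of $S$ sum to $\sum_i|Q_i|\le pQ$, so the main terms sum to at most $3Q$. ∎

**Theorem 5.4.** *For every SpGEMM instance, every $p\ge2$, and all $\delta,\epsilon$ with $\Pi_{\delta,\epsilon}\ne\emptyset$,*
$$Q^*\le T^*\le3Q^*+O\big((Q^*)^{2/3}\log^{1/3}p+\log p\big).$$
*If $\delta=p-1$, then*
$$Q^*\le T^*\le2Q^*+2\log p+O\big((Q^*)^{2/3}\big).\tag{5}$$
*For any $\delta$, the upper bound in (5) is attained by an algorithm with the same $\epsilon$ in which each processor owns at most $(1+\delta)m+\lceil\min(m,Q^*/2)\rceil$ nonzeros.*

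*Proof.* The lower bounds follow from Lemma 4.1. For the upper bounds, apply Lemmas 5.3 and 5.1 to a partition with maximum cut $Q^*$, and bound $N/p$ by (1). When $\delta=p-1$, every distribution of the nonzeros is permitted. ∎

## 6. Extremal Instances

### 6.1 Dense Matrices

Let $\mathbf A$ and $\mathbf B$ be dense $n\times n$ matrices. Put $U=n^2/p^{2/3}$, so that $m=3U/p^{1/3}$.

**Lemma 6.1.** *If $\pi\in\Pi_{\delta,\epsilon}$ and the largest number of multiplications in a part is $wn^3/p$, then*
$$Q\ge3w^{2/3}U-(1+\delta)m,\qquad\frac{2\,\mathrm{vol}}p\ge6w^{-1/3}U-2m.$$

*Proof.* The Loomis–Whitney inequality says that a finite subset of $\mathbb Z^3$ whose projections onto the coordinate planes have sizes $a,b,c$ has at most $\sqrt{abc}$ points. By this and the inequality of arithmetic and geometric means, a part with $w_in^3/p$ multiplications meets at least $3w_i^{2/3}U$ nets. It owns those that are uncut, which gives the first bound.

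Since $\sum_iw_i=p$ and $w_i\le w$, the connectivities of the nets sum to at least $3U\sum_iw_i^{2/3}\ge3pw^{-1/3}U$. Subtracting the number of nets, $pm$, gives the second bound. ∎

**Theorem 6.2.** *In (5), the coefficients 1 and 2 of $Q^*$ are best possible, and an additive term of order $\log p$ is necessary.*

*Proof.* Take $\delta=p-1$ and $\epsilon=0$ throughout.

Let $p=s^3$, where $s$ divides $n$. Partition the multiplications into $p$ equal cubes, and give each nonzero to one of its users. This shows $Q^*\le3U$. Every balanced partition has $w=1$, so Lemmas 4.1 and 6.1 give
$$T^*\ge6(1-1/s)U\ge2(1-1/s)Q^*.$$
Fixing a large $s$ and letting $n\to\infty$ rules out every coefficient below 2.

For $p=2$, each cut net needs exactly one transfer. Sending the inputs first gives $T(\pi)=Q(\pi)$ for every partition. By Lemma 6.1 and (1), $Q^*$ is unbounded for dense matrices of even order. So the coefficient 1 cannot be raised.

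Finally, consider an inner product of length $p$. Each processor performs one multiplication, so $Q^*=1$ and the output net meets every part. By Lemma 4.1, $T^*\ge\log p$. ∎

Theorem 4.5 also gives the leading term of the cost for dense matrices.

**Theorem 6.3.** *Fix constants $\delta,\epsilon>0$, and let $p\to\infty$ with $n\ge p$. Then*
$$T^*=\Big(\frac{6}{\min(1+\epsilon,2)^{1/3}}+o(1)\Big)U,$$
*whereas every $\pi\in\Pi_{\delta,\epsilon}$ with $Q(\pi)=Q^*$ has $T(\pi)\ge(6-o(1))U$.*

*Proof.* Both $m$ and $\log p$ are $o(U)$. On $[1,1+\epsilon]$, the function $f(w)=\max(3w^{2/3},6w^{-1/3})$ is minimized at $w_0=\min(1+\epsilon,2)$, where it equals $6w_0^{-1/3}$. Lemma 6.1 gives $L^*\ge(f(w_0)-o(1))U$.

Conversely, fix $w\in(1,1+\epsilon)$ and put $s=\lceil(p/w)^{1/3}\rceil$. Cut each index range into $s$ nearly equal intervals, and give the $s^3$ resulting boxes to distinct processors. Distribute the nonzeros evenly over all $p$ processors. For large $p$ this is a partition in $\Pi_{\delta,\epsilon}$, and
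$$Q\le3\lceil n/s\rceil^2+\lceil m\rceil=(3w^{2/3}+o(1))U.$$
The connectivity of a net exceeds its number of users by at most one, so
$$\frac{2\,\mathrm{vol}}p\le\frac{6s^3\lceil n/s\rceil^2}p=(6w^{-1/3}+o(1))U.$$
Letting $w\to w_0$ gives $L^*=(f(w_0)+o(1))U$, and Theorem 4.5 gives the same value for $T^*$.

Letting $w\to1$ gives $Q^*\le(3+o(1))U$. By the first bound of Lemma 6.1, a partition attaining $Q^*$ has $w=1+o(1)$. By the second bound, its cost is at least $(6-o(1))U$. ∎

For $\epsilon\ge1$, the asymptotically optimal algorithm above multiplies on about half of the processors and uses the others as relays. Minimizing the maximum cut instead loses a factor of at least $2^{1/3}-o(1)$.

### 6.2 A Partition from the Affine Plane

**Theorem 6.4.** *For every prime power $s$, there are an instance and a partition $\pi$ on $p=s^2+s+1$ processors with $Q=s^2+s$ and*
$$T(\pi)\ge3Q-O(Q^{3/4}).$$
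*The partition lies in $\Pi_{\delta,\epsilon}$ for $\delta=\epsilon=1/(p-1)$. Hence the coefficient 3 in Lemma 5.3 is best possible.*

*Proof.* The affine plane $\mathbb F_s^2$ has $s^2$ points and $s+1$ directions, with $s$ parallel lines in each direction. Let $\mathbf A$ be a dense row vector indexed by the points. Let $\mathbf B$ be dense, with a row for each point and $s^2$ columns for each direction.

One processor, the *source*, owns all of $\mathbf A$. The others correspond to the lines. The processor of line $\Lambda$ computes $a_kb_{kj}$ for every $k\in\Lambda$ and every column $j$ of the direction of $\Lambda$. It owns these entries of $\mathbf B$, and $s$ of the $s^2$ outputs of its direction.

The source meets $s^2$ cut nets, and each line meets $s+s^2$. All lines have equal shares of multiplications and nonzeros, and the source has less of both. This gives the stated balance.

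Put $z=\lceil s^{3/2}\rceil$ and $t=s^2-z$. In any algorithm, after $t$ rounds there is a set $Z$ of $z$ points whose entries have not left the source. A uniformly random line contains a given point with probability $1/s$, and two given points with probability $1/(s^2+s)\le1/s^2$. So $|\Lambda\cap Z|$ has mean $z/s$ and variance at most $z/s$. By Chebyshev's inequality, the fraction of lines that miss $Z$ is at most $s/z\le s^{-1/2}$.

Consider a line that meets $Z$. For each of the $s^2-s$ outputs of its direction that it does not own, it has a product that cannot be formed until after round $t$. It must therefore send at least $s^2-s$ words after round $t$.

Since $p$ is odd, a round contains at most $(s^2+s)/2$ transfers. There are $s^2+s$ lines, so
$$T(\pi)\ge t+2(1-s^{-1/2})(s^2-s)=3s^2-O(s^{3/2}).\qquad∎$$

In this example $L\le2Q$ and $W=s^2$. So the term $W$ in Lemma 4.4 is also necessary, up to a constant factor.

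## 7. Conclusion

On a one-port half-duplex machine with forwarding, the maximum cut and the connectivity volume together determine the optimal SpGEMM communication cost up to an additive error. The error is of lower order when communication dominates both $\log p$ and the data per processor. The maximum cut alone determines the cost within a factor of 3, or a sharp factor of 2 when memory balance is unconstrained, apart from lower-order and logarithmic terms.

Several questions remain. Theorem 6.4 concerns a prescribed partition. When one minimizes over partitions and keeps an arbitrary $\delta$ exactly, we know only that the best coefficient of $Q^*$ lies between 2 and 3. We have no formula for the leading term of $T^*$ when $m=\Omega(L^*)$, and we do not know whether the term $(L^*)^{2/3}$ is needed. Finally, our bounds count words only. They do not address message latency, limited working memory, or the cost of finding an optimal partition.
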